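\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\env}{\textsc{Env}}

\title{Comparing two classifiers over time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common reason to monitor a classifier is to decide whether another one should replace it. Scalar measures such as AUC and the $H$-measure can be maintained in polylogarithmic time, but they do not reveal whether the challenger wins for \emph{some} misclassification cost, or by how much.

In this paper we study how fast this comparison can be maintained under addition and deletion of data points. The \emph{regret} of one classifier against another is the largest difference between their minimum losses, taken over all cost ratios. It is zero exactly when the ROC convex hull of the first classifier dominates that of the second. For $n$ data points, and class priors given with the query, we maintain the regret to within the weight of $\delta$ data points in $\Ot(\min\{n^{1/4}, 1+\delta^{-1/2}\})$ amortized time. Thus an error of one data point costs polylogarithmic time, and the exact value costs $\Ot(n^{1/4})$. We prove that this trade-off is optimal, up to subpolynomial factors, under the online matrix-vector conjecture. Dominance, and the exact regret with priors estimated from the data, can be maintained in $\Ot(n^{1/6})$ time. This is optimal for combinatorial algorithms under the Boolean matrix multiplication conjecture. It also follows that, under the first conjecture, the $H$-measure of the joint hull of two classifiers needs polynomial time per update.

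\medskip\noindent\textbf{Keywords:} ROC convex hull, dominance, cost curve, $H$-measure, online algorithm
\end{abstract}

\section{Introduction}

Choosing between classifiers is one of the main uses of a performance measure. If the costs of the two kinds of error are unknown, then no single loss settles the choice, and the standard advice is to compare the convex hulls of the ROC curves~\cite{pfk,pf}. If one hull lies above the other, then its classifier is at least as good for every cost and every class prior. Otherwise we want to know how large the difference can be~\cite{dh}.

As an example, suppose that a fraud detector $A$ is in use, while a challenger $B$ scores the same transactions. Labeled transactions keep arriving, and old ones are dropped. After every change we would like to know whether there is a cost ratio for which $B$ is better, and how much we may lose by keeping $A$. We call the largest possible loss the \emph{regret}. If it is zero, then $A$ \emph{dominates} $B$.

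Tatti~\cite{tatti} showed that the ROC convex hull of one classifier can be maintained in $O(\log^2 n)$ time, and so can the $H$-measure if the priors are estimated from the data. Two copies of that structure do not answer our question, since we still have to overlay the hulls. They may have $\Theta(n^{2/3})$ edges, and a single data point can shift a long part of one hull against the other and expose many hidden edges.

We determine the cost of this comparison. Table~\ref{tab} lists the results. As in~\cite{tatti}, it matters whether the priors come from the data.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Problem & Update time & Lower bound\\
\midrule
regret, error of one data point & polylogarithmic & \\
regret, error of $n^{-\gamma}$ data points, $0<\gamma\le 1/2$ & $\Ot(n^{\gamma/2})$ & $n^{\gamma/2}$ (OMv)\\
exact regret & $\Ot(n^{1/4})$ & $n^{1/4}$ (OMv)\\
dominance; exact regret with priors from the data & $\Ot(n^{1/6})$ & $n^{1/6}$ (BMM), $n^{1/9}$ (OMv)\\
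dominance or exact regret, weighted points & $\Ot(n^{1/2})$ & $n^{1/2}$ (OMv)\\
\bottomrule
\end{tabular}
\caption{Amortized bounds. In the first three rows the priors are part of the query. The lower bounds omit $n^{o(1)}$ factors and assume the conjectures stated in Section~\ref{sec:prel}. The BMM bound concerns combinatorial algorithms.}
\label{tab}
\end{table}

All the upper bounds come from one deterministic algorithm. It bisects the range of cost ratios and remembers the result for every pair of hull pieces that it has compared. Our main task is to show that few pairs are new. Since the ROC curve is a lattice path, an update can expose many edges only if most of them are long and their slopes lie in narrow ranges. There are few long edges, even when we count the hidden ones, so the same pairs must keep recurring.

For the lower bounds we store sets in flat arcs of the ROC curve. We place the arcs on a staircase, so that a constant number of updates hides one arc and brings the next one onto the hull.

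\textbf{Structure:} Section~\ref{sec:prel} gives the definitions, and Section~\ref{sec:related} discusses earlier work. We maintain the regret in Section~\ref{sec:regret} and dominance in Section~\ref{sec:dom}. The lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:weights} covers weighted data, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

A data point consists of two scores, one for each of the classifiers $A$ and $B$, and a label in $\{1,2\}$. At most $n$ points are present at any time, and $n$ is known in advance. We write $n_k$ for the current number of points with label $k$, and assume $n_1,n_2>0$ whenever a query is made.

Let $X\in\{A,B\}$. Given a threshold, $X$ assigns to class 1 the points whose score is at most the threshold. If $a$ of these points have label 1 and $b$ have label 2, then $(b,a)$ is an (unnormalized) \emph{ROC vertex} of $X$. Given positive class priors $\pi=(\pi_1,\pi_2)$, a point with label $k$ has the weight $w_k=\pi_k/n_k$. The minimum loss for a cost ratio $c\in[0,1]$ is
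\begin{equation}\label{eq:loss}
Q_X(c)=\min_{(b,a)}\ \bigl(cw_1(n_1-a)+(1-c)w_2b\bigr),
\end{equation}
where the minimum is over the ROC vertices. The $H$-measure~\cite{hand} is $1-L/L_{\max}$, where $L$ is the integral of $Q_X$ against a beta density, and $L_{\max}\le1$ does not depend on the classifier.

The \emph{regret} of $A$ against $B$ is
\[
R(\pi)=\max_{0\le c\le1}\bigl(Q_A(c)-Q_B(c)\bigr).
\]
An estimate has \emph{accuracy} $\delta$ if its error is at most $\delta\max(w_1,w_2)$. If the priors are estimated from the data, then both weights are equal to $1/(n_1+n_2)$.

\paragraph{Removing the priors.}
Sort the points by their score in $X$, putting label 2 first among equal scores, and breaking the remaining ties by arrival. Add a sentinel to the front. We call the members of this list \emph{leaves}. Let $x(z)$ be the rank of a leaf $z$, with the sentinel having rank 0, and let $y(z)$ be the number of points with label 2 up to and including $z$. For $t\in[0,1]$, define
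\[
f_X(t)=\min_z\ \bigl(y(z)-t\,x(z)\bigr)\qquad\text{and}\qquad g=f_A-f_B.
\]
Across a group of equal scores, $y-tx$ first rises and then falls. Hence the minimum is attained at an ROC vertex, where $x=a+b$ and $y=b$. Substituting $t=cw_1/(cw_1+(1-c)w_2)$ in Eq.~\ref{eq:loss} gives
\begin{equation}\label{eq:regret}
Q_X(c)=\frac{tn_1+f_X(t)}{t/w_1+(1-t)/w_2},
\qquad
R(\pi)=\max_{0\le t\le1}\frac{g(t)}{t/w_1+(1-t)/w_2}.
\end{equation}
We have $g(0)=g(1)=0$. We say that $A$ \emph{dominates} $B$ if $g\le0$. This is the same as $R(\pi)=0$ for one choice of $\pi$, or for all of them.

The function $f_X$ is concave and piecewise linear. We call its breakpoints \emph{kinks}. For an open interval $I\subseteq(0,1)$, the \emph{arc} of $X$ on $I$ is the set of leaves that attain $f_X(t)$ for some $t\in I$. The ranks of these minimizers do not decrease as $t$ grows. Let $\Delta_X(I)$ be the difference between the largest and the smallest rank in the arc. This is also the total decrease of the slope of $f_X$ inside $I$, so $f_X$ is within $|I|\Delta_X(I)$ of its chord on $I$.

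If the slope drops by $d$ at a kink, then $d\le n$ is an integer and the kink is a multiple of $1/d$. This gives a form of Jarn\'ik's classic bound~\cite{jarnik}.

\begin{proposition}\label{prop:kinks}
An open interval $I$ contains at most $1+(|I|\Delta_X(I)^2)^{1/3}$ kinks of $f_X$. In particular, $f_X$ has $O(n^{2/3})$ kinks.
\end{proposition}

\begin{proof}
Let $d_1,\ldots,d_k$ be the drops at consecutive kinks, with $k\ge2$. The distance between kinks $i$ and $i+1$ is at least $1/(d_id_{i+1})\ge4/(d_i+d_{i+1})^2$. The $k-1$ numbers $d_i+d_{i+1}$ add up to at most $2\Delta_X(I)$. Jensen's inequality gives $|I|\ge(k-1)^3/\Delta_X(I)^2$.
\end{proof}

\paragraph{Chains.}
The \emph{envelope} of a function on a closed interval is its least concave majorant. A \emph{chain} is a concave piecewise linear function whose vertices are stored in a balanced search tree. We use path copying~\cite{dsst}, so operations do not destroy their arguments, and we store added linear terms lazily.

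The following standard operations take polylogarithmic time: finding a value or a one-sided slope, adding a linear function, restricting to an interval, and concatenating. We can also \emph{merge} two chains on adjacent intervals, that is, compute the envelope of their union. This is done by finding the common tangent with a binary search~\cite{ovl}.

\paragraph{Model.}
We use a word RAM in which scores can be compared in constant time. Priors are rationals with $O(\log n)$ bits, and so are all coordinates in our chains. The notation $\Ot$ hides powers of $\log n$. An algorithm has amortized time $\tau$ if any $T\ge n$ operations, starting from the empty set, take $O(T\tau)$ time.

In the \emph{online matrix-vector} (OMv) problem we are given a Boolean $N\times N$ matrix and then $N$ vectors. We must report each Boolean product before we see the next vector. The OMv conjecture~\cite{omv} states that no algorithm with error probability at most $1/3$ does this in $O(N^{3-\epsilon})$ total time, for any $\epsilon>0$. The \emph{BMM conjecture} states that no combinatorial algorithm multiplies two Boolean $N\times N$ matrices in $O(N^{3-\epsilon})$ time~\cite{avw}. The word ``combinatorial'' is informal and excludes fast algebraic matrix multiplication, so we state that lower bound as a reduction.

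\section{Related work}\label{sec:related}

Provost et al.~\cite{pfk} and Provost and Fawcett~\cite{pf} advocated comparing classifiers by their ROC convex hulls. The latter paper also combines several classifiers into a hybrid that attains their joint hull. Drummond and Holte~\cite{dh} developed the dual view of cost curves, in which the difference in loss is a vertical distance. Dominance is the two-class case of Blackwell's order on experiments~\cite{blackwell}.

AUC in a sliding window was studied by Brzezinski and Stefanowski~\cite{bs} and by Tatti~\cite{tatti18}. The closest work to ours is~\cite{tatti}, which adapts the dynamic hull of Overmars and van Leeuwen~\cite{ovl} to the shifting coordinates of an ROC curve. We use that structure for each of the two classifiers. Scanning the two hulls then gives the regret in $\Ot(n^{2/3})$ time. We are not aware of a faster published method, or of earlier lower bounds for this problem.

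Two interacting convex chains also appear in dynamic planar width~\cite{chan}. Dallant and Iacono~\cite{di} proved conditional lower bounds for several other dynamic geometric problems. In these settings an update leaves the other objects in place, whereas ours moves a part of each curve by one lattice step.

Two ingredients of our algorithm are well known. Caching the calls of a recursive procedure on immutable data goes back at least to Pugh and Teitelbaum~\cite{pt}. Approximating a concave function with $O(\delta^{-1/2})$ pieces by bisection is as in the sandwich algorithm~\cite{rote}. Our contribution is the analysis of how these pieces pair up over time, together with the lower bounds.

\section{Maintaining the regret}\label{sec:regret}

We will maintain the envelope of a function that is within $\delta\ge0$ of $g$. This is enough, because a function lies below a line exactly when its envelope does. The maximum in Eq.~\ref{eq:regret} therefore does not change when we pass to the envelope. The ratio is unimodal along the envelope, so a binary search finds $R(\pi)$ with accuracy $\delta$ in $\Ot(1)$ time.

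\subsection{A recursion with memory}

For each classifier we store the leaves in a balanced binary tree, as in~\cite{tatti}. Nodes are immutable. An insertion or a deletion creates $O(\log n)$ new nodes by path copying, the other leaves keep their identity, and a discarded node never returns.

Each node $u$ stores a chain $f_u$. It is defined like $f_X$, but with the minimum taken over the leaves below $u$, and with $x$ and $y$ counted within $u$. If $u$ has the children $l$ and $r$, and $l$ contains $x_l$ data points of which $y_l$ have label 2, then
\[
f_u(t)=\min\bigl(f_l(t),\ f_r(t)+y_l-tx_l\bigr).
\]
The first term minus the second is strictly increasing, at most 0 at $t=0$, and at least 0 at $t=1$. The terms thus cross at a unique value $t_u$, and we obtain $t_u$ and $f_u$ in $\Ot(1)$ time. The denominator of $t_u$ is at most the number of leaves below $u$.

Given an open interval $I$, we find the lowest common ancestor of the arc on $I$ by descending from the root. We go left if $t_u\ge\sup I$, go right if $t_u\le\inf I$, and stop otherwise. The node $u$ that we reach has three properties.
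\begin{itemize}
\item On $I$, the functions $f_X$ and $f_u$ differ by a linear term, which we collect while descending.
\item The pair $(I,u)$ determines the arc, since the arc consists of the minimizers of $f_u$ on $I$.
\item Either $u$ is a leaf and $f_X$ is linear on $I$, or $t_u\in I$ and $t_u$ is a kink of $f_X$.
\end{itemize}
If $u$ and $v$ are the nodes reached for $A$ and $B$, then we call $(I,u,v)$ a \emph{current triple}.

From now on, $I$ is an open dyadic subinterval of $(0,1)$. The procedure $\env(I,u,v)$ returns the envelope, on the closure of $I$, of an approximation of $f_u-f_v$. A triple is \emph{terminal} if one of the following rules applies. In that case \env{} uses the first such rule.
\begin{enumerate}
\item If $|I|\Delta_A(I)\le\delta$, replace $f_u$ by its chord. The difference is now convex, so its envelope is its chord.
\item If $|I|\Delta_B(I)\le\delta$, replace $f_v$ by its chord. The difference is now concave, and we obtain it from the chain $f_u$.
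\item If $|I|\le n^{-2}$, then $I$ contains at most one fraction with denominator at most $n$. The difference has at most two pieces, and we compute its envelope directly.
\end{enumerate}
For a non-terminal triple, \env{} first looks in a dictionary. If the triple is missing, then \env{} descends from $u$ and $v$ to find the triples of the two halves of $I$, and calls itself on them. It adds the linear terms to the two results, merges them, and stores the answer in the dictionary.

Rule 3 limits the recursion to $O(\log n)$ levels. In particular, an internal node $u$ occurs together with only $O(\log n)$ intervals, since they must all contain $t_u$.

We split an update into two \emph{steps}, one for each tree, and call \env{} on $(0,1)$ after each step. Steps are grouped into \emph{epochs}, which have $n$ steps in this section. At the start of an epoch we empty the dictionary and call \env{} once. A non-terminal interval contains a kink, so this call takes $\Ot(n^{2/3})$ time by Proposition~\ref{prop:kinks}. A triple is \emph{fresh} in a step if it is stored during that step.

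\begin{proposition}\label{prop:memo}
The call on $(0,1)$ yields the envelope of a function within $\delta$ of $g$. A step with $k$ fresh triples takes $\Ot(1+k)$ time. A fresh triple was not current just before its step.
\end{proposition}

\begin{proof}
Whether a triple is terminal depends only on the triple, and so do the triples of its halves. A stored answer is therefore the same as a recomputed one. Each rule changes the function by at most $\delta$ and keeps its values at the ends of $I$. The envelope of two envelopes is the envelope of the union, which proves the first claim. The second holds because a call takes $\Ot(1)$ time, excluding recursion, and only fresh triples recurse.

The halves of a terminal triple are terminal. Moreover, if a triple is stored, then so are all of its non-terminal descendants in the recursion. Hence every current non-terminal triple is in the dictionary after a call on $(0,1)$. This gives the last claim.
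\end{proof}

\subsection{The effect of one step}

A step can change the arcs only inside a window of values of $t$. Our first observation is that $f_X$ bends very little in this window.

\begin{proposition}\label{prop:window}
For every step on $X$ there is a closed interval $W$ with the following properties.
\begin{enumerate}
\item[(a)] If $I\cap W=\emptyset$, then the step does not change the arc of $X$ on $I$.
\item[(b)] If $V\subseteq W$ is an open interval at distance at least $|V|$ from both ends of $W$, then $|V|\Delta_X(V)\le6$ after the step.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $z$ be the inserted or deleted leaf, and consider the list in which it is present. Let $f_1(t)$ be the minimum of $y-tx$ over the leaves before $z$, and let $f_2(t)$ be the minimum over the other leaves. Let $s(t)$ be the value of $y-tx$ at $z$ minus the value at its predecessor. Thus $s(t)$ is $-t$ or $1-t$, and $|s|\le1$. The function $f_X$ is $\min(f_1,f_2)$ with $z$, and $\min(f_1,f_2-s)$ without $z$.

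Put $x_0=x(z)$. Then $f_1(t)+x_0t$ is increasing and $f_2(t)+x_0t$ is non-increasing. Consequently,
\[
W=\{t\in[0,1] : |f_1(t)-f_2(t)|\le1\}
\]
is an interval. If $f_1<f_2-1$, then the minimizers in both lists are those of $f_1$. If $f_2<f_1-1$, then they are those of $f_2$. The leaf $z$ is not among them, because its value is at least $f_1-1$. This proves (a).

The difference $f_1-f_2$ varies by at most 2 on $W$. By the monotonicity above, so does each of $f_1+x_0t$ and $f_2+x_0t$. In both lists, the concave function $f_X+x_0t$ thus varies by at most 3 on $W$. Its slopes on $V$ then lie between $-3/|V|$ and $3/|V|$, which proves (b).
\end{proof}

Let $\lambda\ge1$ be a parameter, used only in the analysis. We call an interval \emph{simple} if it contains a fraction with denominator at most $\lambda$.

\begin{proposition}\label{prop:step}
In any step, $\Ot(\sqrt\lambda)$ fresh triples have a simple interval. If $\delta>0$, then the step has $\Ot(1+\delta^{-1/2})$ fresh triples in total.
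\end{proposition}

\begin{proof}
Assume that the step is on $A$; the other case is symmetric. Only $O(\log^2n)$ fresh triples $(I,u,v)$ have a node $u$ that was created in this step. For every other fresh triple, $I$ meets $W$. Indeed, otherwise the arc is unchanged and the old node $u$ was already its lowest common ancestor. The triple was then current before the step, contradicting Proposition~\ref{prop:memo}.

Fix a level of the recursion. At most two of its intervals meet $W$ without lying inside it. Let $I_0,\ldots,I_r$ be those inside, in order. Set aside $I_0$ and $I_r$, and group the others by their nearer end of the sequence and by $\lfloor\log_2\min(j,r-j)\rfloor$, where $j$ is the index. We get $O(\log n)$ groups. Each spans an open interval $V$ to which Proposition~\ref{prop:window}(b) applies, so it is enough to prove the bounds for one such $V$.

If $V$ contains $k$ non-terminal intervals of the level, then Rule 1 and the Cauchy--Schwarz inequality give
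\[
k\sqrt\delta\le\sum_{I_j\subseteq V}\sqrt{|I_j|\Delta_A(I_j)}\le\sqrt{|V|\Delta_A(V)}\le\sqrt6 .
\]
This proves the second claim.

For the first claim, assume first that $|V|\le\lambda^{-3/2}$. Fractions with denominator at most $\lambda$ are at least $\lambda^{-2}$ apart, so $V$ contains at most $1+\sqrt\lambda$ simple intervals of the level. If $|V|>\lambda^{-3/2}$, then Proposition~\ref{prop:kinks} shows that $V$ contains at most $1+(36/|V|)^{1/3}=O(\sqrt\lambda)$ kinks of $f_A$. Every non-terminal interval contains such a kink.
\end{proof}

\subsection{Running time}

A single step may have many fresh triples whose intervals are not simple. We bound their number over a whole epoch.

\begin{theorem}\label{thm:regret}
For every $\delta\ge0$, data points can be added and deleted in $\Ot(\min\{n^{1/4},1+\delta^{-1/2}\})$ deterministic amortized time so that, given any priors $\pi$, we can report $R(\pi)$ with accuracy $\delta$ in $\Ot(1)$ time. In particular, the exact regret can be maintained in $\Ot(n^{1/4})$ time.
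\end{theorem}

\begin{proof}
The bound $\Ot(1+\delta^{-1/2})$ follows from Propositions~\ref{prop:memo} and~\ref{prop:step}. For the other bound set $\lambda=\sqrt n$. By Proposition~\ref{prop:step}, we only need to count the fresh triples $(I,u,v)$ in which $I$ is not simple.

Call a node \emph{large} if it has more than $\lambda$ leaves. Since $t_u,t_v\in I$, both $u$ and $v$ are large. Nodes of the same depth have disjoint sets of leaves, so the two trees have $\Ot(\sqrt n)$ large nodes at any time.

Call $I$ \emph{crowded} at a given time if more than $n^{1/4}$ of these nodes $r$ have $t_r\in I$. There are $\Ot(n^{1/4})$ crowded intervals at any time, and each yields at most one fresh triple per step.

If $I$ is not crowded, then we charge the triple to the pair formed by $I$ and the younger of $u$ and $v$. Consider such a pair, say $(I,u)$, and the first time that it is charged. Every partner $v$ for which it is ever charged was created before $u$, and is in its tree at that time or later. Discarded nodes never return, so all these partners are in the tree at the time of the first charge. They are large and have $t_v\in I$, and $I$ is not crowded at that time. Hence $(I,u)$ is charged at most $n^{1/4}$ times in the epoch.

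An epoch involves $O(n\log n)$ nodes, each occurring with $O(\log n)$ intervals. Its $n$ steps thus have $\Ot(n^{5/4})$ fresh triples in total.
\end{proof}

\section{Maintaining dominance}\label{sec:dom}

To decide dominance we only need $\max g$. By Eq.~\ref{eq:regret}, the same is true for the regret when the priors are estimated from the data. The slope of $g$ is the rank of the minimizer of $B$ minus the rank of the minimizer of $A$. So if the two arcs on $I$ are far apart in rank, then $g$ is monotone on $I$ and we need not look inside. Ranks change slowly, which allows us to use this for many steps.

We set $\delta=0$ and shorten the epochs to $K=\lceil\sqrt n\rceil$ steps. The \emph{home} of a leaf $z$ is the number of data points that were present at the start of the epoch and do not come after $z$ in the sorted order. We find it by searching the tree saved at the start of the epoch. Throughout the epoch, the home of a leaf is fixed and is within $K$ of its rank. The \emph{home range} of an arc is the smallest interval containing the homes of its leaves. We add one terminal rule.
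\begin{enumerate}
\item[4.] If the home ranges of the two arcs on $I$ are more than $2K$ apart, replace $f_u-f_v$ by its chord.
\end{enumerate}
The one-sided slopes of $f_u$ and $f_v$ at the ends of $I$ identify the extreme leaves of the arcs, so the rule can be tested in $\Ot(1)$ time.

Whenever such a triple is current, $g$ is monotone on $I$, and so it has the same maximum as its chord. Hence the call on $(0,1)$ yields a chain whose maximum is $\max g$. Within an epoch, Rule 4 depends only on the triple, and if it applies to an interval, then it applies to both halves. The last two claims of Proposition~\ref{prop:memo} therefore remain valid, and so does Proposition~\ref{prop:step}.

\begin{theorem}\label{thm:dom}
Dominance, and the exact regret with priors estimated from the data, can be maintained in $\Ot(n^{1/6})$ deterministic amortized time.
\end{theorem}

\begin{proof}
We show that an epoch takes $\Ot(n^{2/3})$ time. This holds for its initial call. Set $\lambda=n^{1/3}$. By Proposition~\ref{prop:step}, the epoch has $\Ot(K\sqrt\lambda)=\Ot(n^{2/3})$ fresh triples with a simple interval. It remains to count the other fresh triples.

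\emph{Frames.} The \emph{scales} are $M=K,2K,4K,\ldots$, up to the first value that is at least $n$. A \emph{frame} of scale $M$ is an interval $F=[jM,(j+5)M]$, where $j$ is an integer and $0\le jM\le n$. There are $O(\sqrt n)$ frames, and any home lies in $O(\log n)$ of them.

The leaves of $X$ with their home in $F$ are consecutive, and there are $O(M)$ of them. Taking the minimum in the definition of $f_X$ over these leaves only, we obtain a function $f_X^F$ and its arcs, which we call \emph{$F$-arcs}.

A \emph{period} of $F$ is a maximal part of the epoch during which no leaf with its home in $F$ is inserted or deleted. All frames together have $O(\sqrt n+K\log n)=\Ot(\sqrt n)$ periods. Within a period, a step on $X$ adds the same vector to the coordinates $(x,y)$ of all the leaves of $X$ in $F$. The $F$-arcs are thus fixed during the period.

\emph{Relevant intervals.} If $F$ has scale $M>K$, then we call $I$ \emph{relevant} to a period when one of its two $F$-arcs has a home range longer than $M/2$. For one classifier, the home ranges of the arcs on disjoint intervals have disjoint interiors. So there are $O(1)$ relevant intervals per level.

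If $F$ has scale $K$, then we call $I$ relevant when it is not simple and contains a kink of $f_A^F$. The slope drops by more than $\lambda$ at such a kink, and the total drop of $f_A^F$ is $O(K)$. So there are $O(K/\lambda)=O(n^{1/6})$ relevant intervals per level. Altogether, there are $\Ot(n^{2/3})$ pairs consisting of a period and a relevant interval.

\emph{Assigning the triples.} Let $(I,u,v)$ be fresh, with $I$ not simple. Let $M$ be the smallest scale for which the home ranges of both arcs have length at most $M$. Since Rule 4 does not apply, the two ranges together span at most $4M$, and they lie in a frame $F$ of scale $M$. The arcs on $I$ are then equal to the $F$-arcs, and $I$ is relevant to the ongoing period of $F$. We assign the triple to the pair formed by this period and $I$.

Counting only the first triple assigned to each pair gives $\Ot(n^{2/3})$ triples. Any further triple has the same two arcs as the preceding triple assigned to its pair, but differs from it in a node, say $u$. Then $u$ was created between the two assignments, for otherwise it would have been the lowest common ancestor of the arc already at the earlier one. We charge the triple to $(u,I,F)$.

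The creation time of $u$ determines the two consecutive assignments, so $(u,I,F)$ is charged at most once. The epoch creates $O(K\log n)$ nodes $u$, and each occurs with $O(\log n)$ intervals $I$. The arc determined by $(I,u)$ lies in $O(\log n)$ frames. Hence there are only $\Ot(K)$ further triples.
\end{proof}

\section{Lower bounds}\label{sec:lower}

All our lower bounds use one construction, in which comparing two classifiers tests whether two stored sets intersect.

\subsection{Storing sets in an ROC curve}

Let $m$, $h$ and $S$ be positive integers such that $h$ divides $S$. Define
\[
p=m+3,\qquad q=h(m+4)^2,\qquad D=3Sp,\qquad n_1=10qD,\qquad n_2=12D.
\]
The number of data points is $n_1+n_2=O(hSm^3)$.

A \emph{staircase} occupies consecutive \emph{slots} among $0,\ldots,S$, and stores a subset of $\{1,\ldots,m\}$ in each of them. It has an \emph{apex} $i\in\{0,\ldots,S\}$, which is a multiple of $h$, and an \emph{offset} $o$, which is either $o_1=(2D,4qD)$ or $o_2=(0,6qD)$. An occupied slot $k$ has the \emph{sites}
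\begin{equation}\label{eq:site}
P(k,j)=o+\Bigl(kp+j+\bigl\lceil|k-i|/h\bigr\rceil,\ \ q(kp+j)+j(m+1-j)\Bigr),\qquad 0\le j\le m+1.
\end{equation}
We encode the sets by lowering the second coordinate of some sites by one. For $1\le j\le m$, classifier $A$ lowers site $j$ if $j$ is in the set of the slot, and classifier $B$ lowers it if $j$ is \emph{not} in the set. Sites $0$ and $m+1$ are never lowered.

The ROC vertices $(b,a)$ of the staircase are $(0,0)$, the resulting points in order, and $(n_2,n_1)$. Both coordinates are non-decreasing along this sequence. Within a slot the increments are 1 and at least $q-m-1$. Between slots they are at least 1 and $2q$. Finally, $P(k,j)-o$ lies in $[0,D]\times[0,qD]$.

We realize each increment as a \emph{group} of data points with a common score. The staircases of $A$ and $B$ have the same label totals, so we can match their points arbitrarily within each label. A point can be moved to another group of one classifier by deleting it and adding it back with the other score unchanged. The number of updates needed to change a staircase is therefore bounded by a constant times the total absolute change in the label counts of its groups.

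\begin{proposition}\label{prop:moves}
Changing one element of a stored set takes $O(1)$ updates, and so does moving the apex by $h$. \emph{Sliding} all sets of a staircase by one slot, with the apex fixed, takes $O(hm^3+S/h)$ updates. If $h=1$, then a slide changes at most three groups.
\end{proposition}

\begin{proof}
Changing an element changes two counts by one. Write $e(k)=\lceil|k-i|/h\rceil$. Moving the apex from $i$ to $i+h$ adds 1 to $e(k)$ for $k\le i$, subtracts 1 for $k\ge i+h$, and has no effect in between. Only $O(1)$ counts change, each by at most 2.

A slide moves the points of slot $k$ by $(p+e(k+1)-e(k),\,qp)$. This changes the first and the last group by $O(qp)$. The term $e(k+1)-e(k)$ is $\pm1$ for $O(S/h)$ slots and is zero otherwise, which bounds the remaining changes. If $h=1$, then this term is $-1$ for $k<i$ and $1$ for $k\ge i$, so at most one inner group changes.
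\end{proof}

For $\alpha,\beta\ge0$, let $\phi_X(\alpha,\beta)$ be the maximum of $\alpha a-\beta b$ over the ROC vertices of $X$. By Eq.~\ref{eq:loss},
\begin{equation}\label{eq:support}
Q_A(c)-Q_B(c)=\phi_B(\alpha,\beta)-\phi_A(\alpha,\beta),\qquad\text{where }\alpha=cw_1,\ \beta=(1-c)w_2.
\end{equation}

\begin{proposition}\label{prop:test}
Let $A$ have offset $o_1$ and occupy all slots. Assume that $B$ occupies its apex slot, and that on each side $B$ extends no more slots from its apex than $A$ does from its own. Assume that the translation taking the apex sites of $A$ to those of $B$ is $(-d_2,d_1)$ with $d_1,d_2\ge0$. Let $A'$ consist of the translated vertices of $A$.

If the two apex sets are disjoint, then $\phi_B\le\phi_{A'}$. Otherwise $\phi_B(1,\beta)\ge\phi_{A'}(1,\beta)+1$ for some $0<\beta\le2q$.
\end{proposition}

\begin{proof}
Consider the polygonal line that starts at the first site of $A'$, passes through all the apex sites, and ends at the last site of $A'$. Its edges in the apex slot have the slopes $q+m,q+m-2,\ldots,q-m$. The distances from the apex to the outermost slots are multiples of $h$. Hence the two outer edges, when present, have the slopes
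\[
\frac{qp}{p-1/h}=q+\frac{q}{hp-1}>q+m
\qquad\text{and}\qquad
\frac{qp}{p+1/h}=q-\frac{q}{hp+1}<q-m.
\]
The line is therefore concave. The ends of the outer edges are vertices of $A'$, since they are never lowered.

Suppose for a moment that we omit the ceiling in Eq.~\ref{eq:site}. In a slot to the left of the apex, site 0 then lies on the left outer edge. The other sites of the slot lie vertically below that edge, because the slopes within a slot are at most $q+m$. To the right of the apex the same holds with site $m+1$ and the right outer edge. Restoring the ceiling moves a site to the right, and lowering moves it down. Neither increases $\alpha a-\beta b$. Thus no vertex of $A'$ or $B$ in a slot other than the apex has a larger value than all the ends of the outer edges.

Assume that the apex sets are disjoint. Then every apex vertex of $B$ is at or below the corresponding vertex of $A'$. The vertices $(0,0)$ and $(n_2,n_1)$ have no larger value than their translates. Hence $\phi_B\le\phi_{A'}$.

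Assume now that both sets contain $j$, and let $\beta=q+m+1-2j$. At apex site $j'$ the value of $a-\beta b$ is $C-(j'-j)^2$ for some constant $C$. Classifier $B$ attains $C$, since it does not lower site $j$. Classifier $A$ lowers that site, so the apex vertices of $A'$ have values at most $C-1$. By concavity, so do the ends of the outer edges, and hence the vertices in all other slots.

It remains to check the first and the last vertex, which we do before the translation. Since $q\ge16m$, their values are 0 and at most $10qD-12(q-m)D<0$. Apex site 0 of $A$ has a value of at least $2qD-3mD>0$. Consequently, $\phi_{A'}(1,\beta)\le C-1$.
\end{proof}

\subsection{Lower bound for the regret}

In the next reduction the two apexes are far from each other, and we use the priors to align them. The bounds based on OMv also hold for randomized algorithms that answer each query correctly with probability $2/3$. The operations in our reductions do not depend on earlier answers, so we can take the majority over $O(\log N)$ independent copies.

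\begin{theorem}\label{thm:lbregret}
Let $0<\gamma\le1/2$ and $\epsilon>0$. Unless the OMv conjecture is false, no algorithm maintains the regret with accuracy $n^{-\gamma}$ in $O(n^{\gamma/2-\epsilon})$ amortized time per update and query. This holds even if all priors lie in $[1/4,3/4]$. In particular, the exact regret cannot be maintained in $O(n^{1/4-\epsilon})$ time.
\end{theorem}

\begin{proof}
We first handle an $m\times m$ matrix. Set $h=1$ and $S=2m$, so that there are $O(m^4)$ data points. Classifier $B$ has offset $o_2$ and stores the rows of the matrix in slots $1,\ldots,m$. Classifier $A$ has offset $o_1$ and apex $m$, and occupies all slots. When a vector arrives, we write it to the apex slot of $A$, and then move the apex of $B$ through all the rows. This takes $O(m)$ updates.

When $B$ has apex $i$, Proposition~\ref{prop:test} applies with
\[
d_2=2D+(m-i)p\in[2D,3D],\qquad d_1=2qD-(m-i)qp\in[qD,2qD].
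\]
We query the regret with $\pi_1=n_1d_2/(n_1d_2+n_2d_1)$, which lies in $[1/4,3/4]$. Then $w_1d_1=w_2d_2$; call this value $\rho$. We also have $1/q\le w_1/w_2\le3/q<1$.

For every $c$, the translation adds $cw_1d_1+(1-c)w_2d_2=\rho$ to $\phi_A$. Eq.~\ref{eq:support} becomes
\[
Q_A(c)-Q_B(c)=\rho+\phi_B(\alpha,\beta)-\phi_{A'}(\alpha,\beta).
\]
If row $i$ and the vector are disjoint, then $R(\pi)\le\rho$. Otherwise, let $\beta_0\le2q$ be the value given by Proposition~\ref{prop:test}, and take $c=w_2/(w_2+\beta_0w_1)\ge1/7$. Then $\beta=\beta_0\alpha$, and so
\[
R(\pi)\ge\rho+cw_1\ge\rho+\frac{w_2}{7q}.
\]
Any accuracy below $1/(14q)$ separates the two cases. We thus obtain the product with $O(m)$ operations.

Given an OMv instance of size $N$, set $n=N$ and $m=\lfloor\kappa n^{\gamma/2}\rfloor$. For a small constant $\kappa>0$, the construction has at most $n$ points and $n^{-\gamma}<1/(14q)$. Cut the matrix into $O(N^2/m^2)$ tiles of size $m\times m$, padding with zeros, and use one structure per tile. Each structure receives $O(n+Nm)=O(Nm)$ operations, including those that build it. With amortized time $\tau$, the total time is $\Ot(N^3\tau/m)$. If $\tau=O(n^{\gamma/2-\epsilon})$, then this is $\Ot(N^{3-\epsilon})$.
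\end{proof}

\subsection{Lower bounds for dominance}

For dominance we must align the apexes by sliding. A slide is expensive, but it aligns many new pairs of sets at once. In this subsection both classifiers have offset $o_1$ and the same apex, and $A$ occupies all slots. Whenever $B$ occupies the apex slot, Proposition~\ref{prop:test} applies with $A'=A$. So $A$ dominates $B$ if and only if the two apex sets are disjoint.

\begin{theorem}\label{thm:lbdom}
Let $\epsilon>0$ be a sufficiently small constant. If dominance can be maintained in $O(n^{1/6-\epsilon})$ amortized time, then a combinatorial reduction multiplies two Boolean $N\times N$ matrices in $\Ot(N^{3-2\epsilon})$ time. If it can be maintained in $O(n^{1/9-\epsilon})$ amortized time, then the OMv conjecture is false.
\end{theorem}

\begin{proof}
For the first claim we may assume that $N=m^3$. Split the product into $m^2$ products of an $N\times m$ matrix and an $m\times N$ matrix. For each of them set $h=1$ and $S=3N$, so that $n=\Theta(m^6)$. Classifier $A$ stores the rows of the first matrix in slots $N+1,\ldots,2N$. Classifier $B$ stores column $r$ of the second matrix in slot $r+s$.

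We slide $s$ from 0 to $2N$. For each $s$ we move the apex through $N+1,\ldots,2N$, and test dominance wherever $B$ occupies the apex. Every row meets every column. By Proposition~\ref{prop:moves}, each value of $s$ takes $O(m^3)$ updates. One small product thus takes $O(m^6)$ updates, including the initial ones. The total time is $\Ot(m^2\cdot m^6\cdot m^{1-6\epsilon})=\Ot(N^{3-2\epsilon})$.

For the second claim we first handle an $m^3\times m^3$ matrix. Cut it into $m^4$ blocks of size $m\times m$, and number the $m^5$ rows of these blocks so that block $k$ has the rows $(k-1)m+1,\ldots,km$. Set $h=m$ and $S=m^5+m$, which gives $O(m^9)$ data points. Classifier $B$ stores row $r$ in slot $r+s$.

When a vector arrives, we write to slot $km$ of $A$ the part of the vector that block $k$ needs. Doing this for all $k$ takes $O(m^5)$ updates. We then slide $s$ through $0,\ldots,m-1$, and for each $s$ we move the apex through $m,2m,\ldots,m^5$. At apex $km$ the test compares row $km-s$ with its part of the vector. Each value of $s$ takes $O(m^4)$ updates, so we obtain the product, and return to the starting position, with $O(m^5)$ updates.

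Given an OMv instance of size $N$, set $n=N$ and $m=\lfloor\kappa n^{1/9}\rfloor$ for a small constant $\kappa>0$. Use one structure for each of the $O(N^2/m^6)$ tiles of size $m^3\times m^3$. Each receives $O(Nm^5)$ operations. With amortized time $\tau=O(n^{1/9-\epsilon})$, the total time is $\Ot(N^3\tau/m)=\Ot(N^{3-\epsilon})$.
\end{proof}

The hybrid of $A$ and $B$~\cite{pf} has the minimum loss $\min(Q_A,Q_B)$. We can now show that the polylogarithmic bound of~\cite{tatti} does not extend from one classifier to two.

\begin{corollary}
Fix a beta density, and estimate the priors from the data. There is a constant $C$ such that, unless the OMv conjecture is false, the $H$-measure of the hybrid cannot be maintained to within $n^{-C}$ in $O(n^{1/9-\epsilon})$ amortized time for any $\epsilon>0$.
\end{corollary}

\begin{proof}
Run the algorithm on the pair $(A,B)$ and on the pair $(A,A)$. If $A$ dominates $B$, then the two measures are equal. Otherwise $g$ has a positive maximum at a kink $t$, whose denominator is at most $n$. Hence $t\in[1/n,1-1/n]$ and $g(t)\ge1/n$. The slopes of $g$ are at most $n$ in absolute value, so $g\ge1/(2n)$ within distance $1/(2n^2)$ of $t$. The density is at least $n^{-O(1)}$ there. The two measures thus differ by at least $n^{-O(1)}$, and we can decide dominance.
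\end{proof}

\section{Weighted data points}\label{sec:weights}

The exponents $1/4$ and $1/6$ rely on every update being a unit step. If a data point can carry a weight, counting as that many copies, then the two problems have the same, larger exponent.

\begin{theorem}
Assume that the data points have positive integer weights bounded by a polynomial in $n$. The exact regret, for priors given with the query, can be maintained in $\Ot(\sqrt n)$ amortized time. Unless the OMv conjecture is false, even dominance cannot be maintained in $O(n^{1/2-\epsilon})$ amortized time for any $\epsilon>0$.
\end{theorem}

\begin{proof}
For the upper bound, use the algorithm of Section~\ref{sec:regret} with $\delta=0$. Let $x$ and $y$ be cumulative weights, and replace $n$ in Rule 3 by a bound on the total weight. The recursion still has $O(\log n)$ levels. In the proof of Theorem~\ref{thm:regret}, treat no interval as simple, treat all $O(n)$ internal nodes as large, and call an interval crowded if it contains $t_r$ for more than $\sqrt n$ nodes $r$. There are $\Ot(\sqrt n)$ crowded intervals at any time, and every pair $(I,u)$ is charged at most $\sqrt n$ times. An epoch of $n$ steps thus takes $\Ot(n^{3/2})$ time, including $\Ot(n)$ for its initial call.

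For the lower bound, set $h=1$ and $S=2m$, and give both classifiers offset $o_1$ and apex $m$. Classifier $A$ occupies all slots and stores the vector at its apex. Classifier $B$ stores row $r$ of an $m\times m$ matrix in slot $r+s$. Sliding $s$ through $0,\ldots,m-1$ brings every row to the apex.

Represent each group, other than a last group, by at most two weighted points, one for each label. Place these points in the last group of the other classifier. Together they have a weight of at most $10qD=n_1$ with label 1, and at most $6D\le n_2$ with label 2. The remaining weight goes to at most two points that lie in both last groups.

There are now $O(m^2)$ points, and changing the counts of a group takes $O(1)$ updates. By Proposition~\ref{prop:moves}, a product takes $O(m)$ updates. Tiling as in Theorem~\ref{thm:lbregret}, with $m=\lfloor\kappa\sqrt n\rfloor$, completes the proof.
\end{proof}

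\section{Conclusions}\label{sec:concl}

We studied how to compare two classifiers over all cost ratios while the data changes. If an error of one data point is acceptable, then the comparison takes polylogarithmic time, as does maintaining a single hull. For an error of $\delta<1$ data points the time grows as $\delta^{-1/2}$ until it reaches $n^{1/4}$, at which point we can afford the exact answer. Under the OMv conjecture, no part of this trade-off can be improved by a polynomial factor. Deciding dominance takes $\Ot(n^{1/6})$ time.

Two questions remain open. First, our bounds for dominance match only for combinatorial algorithms. For general algorithms the exponent lies between $1/9$ and $1/6$, assuming the OMv conjecture. Second, our algorithms apply to sliding windows, but our lower bounds delete points in an arbitrary order, so that case may be easier. Our results are theoretical, and we have not evaluated the algorithms experimentally.

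\end{document}
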